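# The Approximation Threshold of Video Distribution Under Multiple Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A server selects video streams subject to $m$ budgets, and each client receives some of the selected streams subject to $m_c$ capacities of its own. The objective is the total utility of the clients. Patt-Shamir and Rawitz gave an $O(mm_c\log(2\alpha m_c))$-approximation algorithm for this problem, where $\alpha$ is the local skew of the instance. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm with ratio $(1+\varepsilon)(m_c+1)+\varepsilon m$, for arbitrary skew and with $m$ and $m_c$ part of the input. We also prove that for every fixed $m_c\ge1$ it is NP-hard to achieve any constant ratio below $m_c+1$, even with one server budget. Thus, for all fixed $m$ and $m_c$, the approximation threshold is exactly $m_c+1$ unless P = NP. Finally, we give an $8(m+m_c+1)$-approximation algorithm that uses a linear number of arithmetic operations.

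**Keywords:** Approximation Algorithms, Contention Resolution, Hardness of Approximation, Resource Allocation, Video Distribution.

## 1 Introduction

Consider a cable head-end that can carry only some of the channels offered to it. Carrying a channel consumes several resources, such as bandwidth and processing power, and this cost is paid once regardless of the size of the audience. Every subscriber values the channels differently, and has local limits that allow it to receive only some of them. The operator must decide what to carry and what to deliver to whom.

Patt-Shamir and Rawitz [15] formalized this task. Their approximation ratio is a product of three losses: one for the server's constraints, one for the clients' constraints, and one for the variation in utility per unit of load. We show that the third loss is unnecessary and that the first two add rather than multiply. When the numbers of constraints are fixed, we determine the approximation threshold.

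### 1.1 Our Results

We study the following problem from [15]. For a function $g$ on streams and a set $T$, write $g(T)=\sum_{S\in T}g(S)$.

**Multi-Budget Multi-Client Distribution (MMD)**

**Input:**

- A set $\mathcal S$ of streams, a set $U$ of users, and integers $m,m_c\ge1$.
- For $1\le i\le m$, a budget $B_i\in(0,\infty]$ and costs $0\le c_i(S)\le B_i$.
- For each user $u$ and $1\le j\le m_c$, a capacity $K^u_j\in(0,\infty]$ and loads $k^u_j(S)\ge0$.
- Utilities $w_u(S)\ge0$, where $w_u(S)=0$ if $S$ alone exceeds a capacity of $u$.

**Output:** sets $A(u)\subseteq\mathcal S$ maximizing $w(A)=\sum_u w_u(A(u))$, subject to

- $c_i(\mathcal S(A))\le B_i$ for every $i$, where $\mathcal S(A)=\bigcup_uA(u)$ is the *range* of $A$;
- $k^u_j(A(u))\le K^u_j$ for every $u$ and $j$.

Finite numbers are rationals written in binary. We denote the input length by $n$ and the optimum by OPT.

The main theorem of [15] gives ratio $O(mm_c\log(2\alpha m_c))$ in time $O(n^2)$. The *local skew* $\alpha$ is the largest factor by which $w_u(S)/k^u_j(S)$ varies over streams of positive utility, for a single user $u$ and measure $j$. Our main result has no dependence on $\alpha$.

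**Theorem 1.1.** *For every fixed $\varepsilon>0$, MMD has a deterministic polynomial-time algorithm with approximation ratio*
$$(1+\varepsilon)(m_c+1)+\varepsilon m .$$
*Both $m$ and $m_c$ may be part of the input. The degree of the polynomial depends only on $\varepsilon$.*

Neither the coefficient of $m_c$ nor the additive $1$ can be lowered.

**Theorem 1.2.** *For every fixed $m_c\ge1$ and $0<\varepsilon<1$, it is NP-hard to approximate MMD within $m_c+1-\varepsilon$. This holds even if $m=1$ and all numbers are polynomially bounded integers.*

Consequently, if P $\ne$ NP, then for all fixed $m,m_c\ge1$ the infimum of the ratios achievable in polynomial time is $m_c+1$. For $m=m_c=1$, the ratios in [15] are $2e/(e-1)\approx3.16$ for unit skew and $O(\log 2\alpha)$ in general. Theorem 1.1 gives $2+\varepsilon$ for every skew.

The polynomial in Theorem 1.1 has a large degree. Our last result improves the running time and the ratio of the main theorem of [15] together.

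**Theorem 1.3.** *MMD has a deterministic $8(m+m_c+1)$-approximation algorithm that uses $O(n)$ arithmetic operations.*

All three results concern the offline problem. We do not address the second result of [15], an online algorithm for small streams.

### 1.2 Previous work

The closest work is [15], and we are not aware of a later improvement of its bound for MMD. Its algorithm reduces the problem to submodular maximization under one budget, following Khuller, Moss and Naor [12] and Sviridenko [19]. Kulik, Shachnai and Tamir [13] handle submodular objectives under a fixed number of budgets by partial enumeration and randomized rounding, and we use the same outline at the server. With arbitrary skew, however, the utility of a set of transmitted streams is not submodular. Two-stage submodular maximization [2, 14] has a two-level structure similar to that of MMD, with cardinality or matroid constraints.

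Alteration methods [3] and contention resolution schemes [6] extract a feasible subset from a random set. They are a natural route to a skew-free ratio, but their guarantees for packing constraints lose constant factors that Theorem 1.1 cannot afford. Goemans and Pan [9] recently proved an optimal $(q,1/(1+q))$-balanced scheme for the integer hull of one knapsack, for $q\le1$, and applied it to demand matching. Our Lemma 2.2 is their inequality without the restriction on $q$. Their proof also extends to $q>1$, so we claim no novelty for that lemma. We show that its range $q>1$ handles several capacities with an optimal loss. We then combine it with the server budgets, derandomize the result, and prove the matching hardness.

When $m$ is part of the input, the term $\varepsilon m$ cannot be replaced by $O(m^{1-\varepsilon})$ unless P = NP. This follows from the hardness of independent set [20], by a reduction of the kind used by Chekuri and Khanna [5]. Given a graph on $m$ vertices, create a stream and a unit budget for each vertex. In the measure of $v$, let $v$ cost $1$ and let each neighbor of $v$ cost $1/m$. The feasible ranges are exactly the independent sets, and one uncapacitated user with unit utilities counts their size.

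### 1.3 Solution overview and paper organization

The proof of Theorem 1.1 has three steps.

1. We replace the loads of a stream at a user by their normalized maximum. A feasible set then splits into $m_c$ solutions of a single knapsack.
2. We guess a constant number of streams, solve a linear program that allows each user $m_c$ knapsack solutions, and sample streams independently at a reduced rate.
3. We show that budget violations account for a small fraction of the expected utility, and we make the sampling deterministic.

Section 2 develops the tools for a single user, and Section 3 adds the server. Section 4 proves Theorem 1.2, and Section 5 proves Theorem 1.3.

Except in Section 4, we scale all budgets and capacities to $1$. An infinite bound becomes a unit bound with zero costs or loads. We write $t^+=\max\{t,0\}$.

## 2 Multiple Capacity Constraints

In this section we estimate the utility that one user can extract from a random set of streams.

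**Preliminaries.** Let $k^u(S)=\max_jk^u_j(S)$ for each stream $S$. A set $C$ is a *configuration* of $u$ if $\sum_{S\in C}k^u(S)\le1$. Define
$$f_u(T)=\max\{w_u(C): C\subseteq T\text{ is a configuration of }u\},\qquad f(T)=\sum_uf_u(T).$$
For $p\in[0,1]^{\mathcal S}$, the random set $R(p)$ contains each stream $S$ independently with probability $p_S$.

**Lemma 2.1.** *Every configuration of $u$ respects the capacities of $u$. Every set that respects these capacities can be partitioned into at most $m_c$ configurations.*

*Proof.* The first claim holds because $k^u_j\le k^u$. For the second, put each stream $S$ of the set in a class $j$ with $k^u(S)=k^u_j(S)$. The total $k^u$-load of class $j$ equals its load in measure $j$, which is at most $1$. ∎

### 2.1 The Utility of a Random Set

For $q\le1$, the next lemma is due to Goemans and Pan [9, Theorem 1.2]. We give a proof for all $q$. The functions $\sigma_S$ below play the role of their deletion sensitivities.

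**Lemma 2.2.** *Let $q\ge0$, and let $\lambda_C\ge0$ be weights on the configurations of $u$ with $\sum_C\lambda_C\le q$ and $\sum_{C\ni S}\lambda_C\le p_S$ for every $S$. Then*
$$\mathbb E f_u(R(p))\ge\frac1{1+q}\sum_C\lambda_Cw_u(C).$$

*Proof.* A stream with $k^u(S)=0$ contributes $p_Sw_u(S)$ to the left side and at most that much to the right side, so we may discard such streams. Scale the remaining loads to positive integers $s_S$, and the capacity to an integer $K$.

We define functions $\sigma_S$ and $G$ on $\{0,\dots,K\}$, all equal to zero at $0$. For $b\ge1$ we require $G(b)=\sum_Sp_S\sigma_S(b)$ and
$$
\sigma_S(b)=\begin{cases}0&b<s_S,\\ \max\{\sigma_S(b-1),\ w_u(S)-G(b)+G(b-s_S)\}&b\ge s_S.\end{cases}\tag{1}
$$
Given the values at smaller arguments, (1) makes $\sum_Sp_S\sigma_S(b)$ a continuous, nonnegative, nonincreasing function of $G(b)$. It therefore has a fixed point, so the functions exist. Each $\sigma_S$ is nonnegative and nondecreasing, and so is $G$.

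List the streams of a configuration $C$ in any order, and apply (1) to each stream with $b$ equal to the total load up to and including it. The $G$ terms telescope, giving
$$w_u(C)\le G(K)+\sum_{S\in C}\sigma_S(K).$$
Multiplying by $\lambda_C$ and summing yields $\sum_C\lambda_Cw_u(C)\le(q+1)G(K)$.

It remains to show that $\mathbb Ef_u(R(p))\ge G(K)$. For a set $I$ of streams, let $G_I=\sum_{S\in I}p_S\sigma_S$. Let $F_I(b)$ be the expected maximum utility of a subset of $R(p)\cap I$ with load at most $b$. We prove $F_I(b)\ge G_I(b)$ by induction on $|I|+b$.

The claim is clear if $I=\emptyset$ or $b=0$. If $\sigma_S(b)=\sigma_S(b-1)$ for all $S\in I$, then
$$F_I(b)\ge F_I(b-1)\ge G_I(b-1)=G_I(b).$$
Otherwise choose $S\in I$ with $\sigma_S(b)>\sigma_S(b-1)$, and let $J=I\setminus\{S\}$. Then $b\ge s_S$. Since $G-G_J$ is nondecreasing,
$$\sigma_S(b)=w_u(S)-G(b)+G(b-s_S)\le w_u(S)-G_J(b)+G_J(b-s_S).$$
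By taking $S$ whenever it is present, we obtain
$$
\begin{aligned}
F_I(b)&\ge p_S\big(w_u(S)+F_J(b-s_S)\big)+(1-p_S)F_J(b)\\
&\ge p_S\big(w_u(S)+G_J(b-s_S)\big)+(1-p_S)G_J(b)\\
&\ge G_J(b)+p_S\sigma_S(b)=G_I(b).\qquad∎
\end{aligned}
$$

### 2.2 Computing the Expected Utility

For derandomization, we replace $f_u$ by a nearby function whose expectation can be computed exactly. The construction combines the split into heavy and light items of Ibarra and Kim [11] with a scan that has few states, as in deterministic knapsack counting [10].

**Lemma 2.3.** *Fix $\varepsilon$ with $1/\varepsilon$ a positive integer. For each user $u$ there is a set function $\tilde f_u$, with $(1-\varepsilon)f_u\le\tilde f_u\le f_u$, such that $\mathbb E\tilde f_u(R(p))$ can be computed exactly in polynomial time for every rational $p$.*

*Proof.* Let $\eta=\varepsilon/4$ and $N=|\mathcal S|$. Ignore streams of zero utility; if no stream remains, take $\tilde f_u=0$. In this proof, load means $k^u$-load. We first define a function $g_v\le f_u$ for each target $v>0$.

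Call $S$ *heavy* if $w_u(S)>\eta v$, and *light* otherwise. The *score* of a heavy stream is $\lfloor w_u(S)/(\eta^2v)\rfloor$, which is at least $1/\eta$. For each integer $0\le j\le\eta^{-2}$, let $a_j(T)$ be the least load of a set of heavy streams in $T$ with total score at least $j$. Set $a_j(T)=\infty$ if there is no such set.

Fix an order of the light streams by nonincreasing utility per unit load, with zero loads first. For each $j$ with $a_j(T)\le1$, put $r=1-a_j(T)$ and do the following.

- Round the light loads up to multiples of $\eta r/N$. If $r=0$, leave them unchanged.
- Round the light utilities down to multiples of $\eta v/N$.
- Take the longest prefix of the light streams of $T$ whose rounded load is at most $r$, and add $j\eta^2v$ to its rounded utility.

Let $g_v(T)$ be the largest of these numbers. Each is at most the utility of a configuration, so $g_v(T)\le f_u(T)$. We claim that
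$$f_u(T)\ge v\quad\Longrightarrow\quad g_v(T)\ge(1-3\eta)v.\tag{2}$$

Let $C_1$ and $C_2$ be the heavy and light parts of a best configuration in $T$. If $C_1$ has score at least $\eta^{-2}$, then $g_v(T)\ge v$. Otherwise let $j$ be its score. Then $j\eta^2v\ge(1-\eta)w_u(C_1)$ and $r\ge k^u(C_2)$.

Extend the prefix chosen for $j$ by the next light stream of $T$, if there is one. The extended prefix either contains all light streams of $T$ or has true load greater than $(1-\eta)r$. By the choice of order, its utility is at least $(1-\eta)w_u(C_2)$. Removing the extra stream loses at most $\eta v$, and so does rounding the utilities. This proves (2).

Next we compute the distribution of $g_v(R(p))$. Each finite $a_j$ is attained by at most $1/\eta$ streams, so the vector $a=(a_j)_j$ has polynomially many possible values. Adding a heavy stream $S$ of score $t$ replaces $a_j$ by $\min\{a_j,\,k^u(S)+a_{(j-t)^+}\}$. A scan of the heavy streams therefore gives the exact distribution of $a$.

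For each value of $a$, run the prefix computations for all $j$ together in one scan of the light streams. Each computation stores a rounded load, a rounded utility and a stopping bit. There are constantly many computations, so their joint state has polynomially many values. We can thus track its distribution exactly as well.

Finally, let $v_{-1}=0$, let $v_0$ be the least positive utility, and let $v_t=v_0(1+\eta)^t$. Summing over the polynomially many $t\ge0$ with $v_t\le w_u(\mathcal S)$, define
$$\tilde f_u(T)=(1-3\eta)\sum_t(v_t-v_{t-1})\,\mathbf 1\big[g_{v_t}(T)\ge(1-3\eta)v_t\big].$$
Every contributing index has $(1-3\eta)v_t\le f_u(T)$, so $\tilde f_u\le f_u$. By (2), every index with $v_t\le f_u(T)$ contributes, so $\tilde f_u\ge\frac{1-3\eta}{1+\eta}f_u\ge(1-\varepsilon)f_u$. The expectation is computed term by term. ∎

## 3 Multiple Budget Constraints

In this section we prove Theorem 1.1. Assume that $1/\varepsilon\ge10$ is an integer, and set
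$$\theta=1+\varepsilon m,\qquad D=30/\varepsilon^3,\qquad h=D/\varepsilon .$$
Note that $D$ and $h$ do not depend on $m$ or $m_c$.

### 3.1 Reduction to Small Costs

A *seed* is a set $H$ of at most $h$ streams that respects all budgets. Let $\mathrm{OPT}_H$ be the largest utility of a feasible assignment with range contained in $H$. It can be found by trying every subset of $H$ for each user.

Given a seed, put $b_i=1-c_i(H)$ and
$$\mathcal S_H=H\cup\{S: c_i(S)\le b_i/D\text{ for all }i\}.$$
For $S\in\mathcal S_H$, let $\hat c_i(S)=Dc_i(S)/b_i$ if $S\notin H$ and $b_i>0$, and let $\hat c_i(S)=0$ otherwise. Then $\hat c_i(S)\in[0,1]$. A set $T\subseteq\mathcal S_H$ respects all budgets whenever $\hat c_i(T)\le D$ for all $i$.

Let $\mathrm{LP}_H$ be the value of the following program. Here $S$ ranges over $\mathcal S_H$, and $C$ ranges over the configurations of $u$ contained in $\mathcal S_H$.
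$$
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_{u,C}w_u(C)\lambda_{u,C}\\
\text{subject to}\quad&\textstyle\sum_C\lambda_{u,C}\le m_c&&\text{for all }u,\\
&\textstyle\sum_{C\ni S}\lambda_{u,C}\le x_S&&\text{for all }u,S,\\
&\textstyle\sum_S\hat c_i(S)x_S\le D&&\text{for all }i,\\
&\lambda\ge0,\quad0\le x\le1.
\end{aligned}\tag{3}
$$
We set $x_S=0$ outside $\mathcal S_H$.

**Lemma 3.1.** *Some seed $H$ satisfies $\mathrm{OPT}\le\mathrm{LP}_H+\varepsilon m\cdot\mathrm{OPT}_H$.*

*Proof.* Let $A^*$ be optimal, and define the contribution of $S$ to be $\sum_{u:S\in A^*(u)}w_u(S)$. Let $H$ consist of the $h$ streams of $\mathcal S(A^*)$ with the largest contributions, or of all of them if there are fewer than $h$.

The other streams of $\mathcal S(A^*)$ have total $i$th cost at most $b_i$, so at most $D$ of them have $c_i(S)>b_i/D$. Hence at most $mD$ streams of $\mathcal S(A^*)$ lie outside $\mathcal S_H$. Each contributes at most $\mathrm{OPT}_H/h$, so deleting them loses at most $\varepsilon m\cdot\mathrm{OPT}_H$. By Lemma 2.1, the remaining assignment gives a solution of (3) with the same utility. ∎

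The next lemma is a standard use of approximate dual separation; see, for example, [8].

**Lemma 3.2.** *A solution of (3) with value at least $(1-\varepsilon)^2\mathrm{LP}_H$ can be found in polynomial time.*

*Proof.* The dual minimizes $m_c\sum_ua_u+D\sum_i\gamma_i+\sum_S\zeta_S$ over nonnegative variables satisfying
$$a_u\ge\sum_{S\in C}\big(w_u(S)-\beta_{u,S}\big)\quad\text{for all }u,C,\qquad \zeta_S+\sum_i\hat c_i(S)\gamma_i\ge\sum_u\beta_{u,S}\quad\text{for all }S.$$
Add the constraint that the objective is at most $t$, and run the ellipsoid method. Search for violations in the first family with a $(1-\varepsilon)$-approximate knapsack algorithm [11], and check the other constraints directly.

If at some point no violation is found, dividing every $a_u$ by $1-\varepsilon$ gives a feasible dual solution, and so $t\ge(1-\varepsilon)\mathrm{LP}_H$. For smaller $t$, the method must end with an infeasible system of polynomially many constraints. By duality, program (3) restricted to the corresponding configurations has value greater than $t$, and we solve this restricted program.

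If $\mathrm{LP}_H>0$, it lies between the least positive utility and the sum of all utilities. It therefore suffices to try polynomially many powers of $1-\varepsilon$ as $t$. ∎

### 3.2 Rounding

A bound on the probability of a budget violation is not enough by itself, because violations may occur exactly when the utility is large. We bound the expected utility of the violating sets directly. For $T\subseteq\mathcal S_H$, define the penalties
$$P_i(T)=\theta^{-D}\prod_{S\in T}\rho_{i,S},\qquad\text{where }\rho_{i,S}=1+(\theta-1)\hat c_i(S)\in[1,\theta].$$
By convexity, $\rho_{i,S}\ge\theta^{\hat c_i(S)}$. Thus $P_i(T)\le1$ implies $\hat c_i(T)\le D$.

For every $p\in[0,1]^{\mathcal S_H}$ and every set function $g$, expanding the product distribution gives
$$\mathbb E\big[g(R(p))P_i(R(p))\big]=\mathbb EP_i(R(p))\cdot\mathbb Eg(R(p^{(i)})),\tag{4}$$
where
$$p^{(i)}_S=\frac{p_S\rho_{i,S}}{1-p_S+p_S\rho_{i,S}},\qquad \mathbb EP_i(R(p))=\theta^{-D}\prod_S(1-p_S+p_S\rho_{i,S}).$$

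**Lemma 3.3.** *Let $(x,\lambda)$ be a solution of (3) with value $W$, and let $R=R(x/\theta)$. Then*
$$\mathbb Ef(R)\ge\frac{W}{m_c+\theta}\qquad\text{and}\qquad\sum_{i=1}^m\mathbb E[f(R)P_i(R)]\le\varepsilon\,\mathbb Ef(R).$$

*Proof.* Put $p=x/\theta$. For the first claim, apply Lemma 2.2 to each user with weights $\lambda_{u,C}/\theta$ and $q=m_c/\theta$, and sum over the users.

For the second claim, let $t=\ln\theta\ge\varepsilon/2$. The budget constraint in (3) gives
$$\mathbb EP_i(R)\le\theta^{-D}e^{(\theta-1)D/\theta}=e^{-D(t-1+e^{-t})}.$$
Since $e^{-t}\ge(2-t)/(2+t)$, we have $t-1+e^{-t}\ge t^2/(2+t)\ge\varepsilon t/5$. Hence
$$D(t-1+e^{-t})\ge\frac{6t}{\varepsilon^2}\ge2t+\frac2\varepsilon\ge2\ln\frac\theta\varepsilon,$$
and $\mathbb EP_i(R)\le\varepsilon^2/\theta^2$.

Now keep each stream of $R(p^{(i)})$ independently with probability $1/\theta$. A subset of a configuration is a configuration, so this retains at least a $1/\theta$ fraction of $f$ in expectation. Since $p^{(i)}/\theta\le p$ and $f$ is monotone, it follows that $\mathbb Ef(R(p^{(i)}))\le\theta\,\mathbb Ef(R)$. By (4),
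$$\sum_i\mathbb E[f(R)P_i(R)]\le\frac{m\varepsilon^2}{\theta}\,\mathbb Ef(R)\le\varepsilon\,\mathbb Ef(R).\qquad∎$$

We derandomize by conditional expectations with a pessimistic estimator [17]. Let $\tilde f=\sum_u\tilde f_u$, with $\tilde f_u$ from Lemma 2.3, and define
$$\Psi(T)=\tilde f(T)\Big(1-\sum_iP_i(T)\Big).$$

**Algorithm 1 - Round**

1. For every seed $H$:
   1. Record an assignment of utility $\mathrm{OPT}_H$.
   2. Compute $(x,\lambda)$ by Lemma 3.2, and set $p\leftarrow x/\theta$.
   3. For each $S\in\mathcal S_H$ in turn, set $p_S$ to whichever of $0$ and $1$ gives the larger $\mathbb E\Psi(R(p))$.
   4. Let $T=\{S:p_S=1\}$. If $\Psi(T)>0$, use [11] to give each user $u$ a configuration in $T$ of utility at least $(1-\varepsilon)f_u(T)$, and record this assignment.
2. Return the best recorded assignment.

*Proof of Theorem 1.1.* There are at most $(|\mathcal S|+1)^h$ seeds. By (4) and Lemma 2.3, each expectation in step 1.3 can be computed exactly in polynomial time. The total time is thus polynomial, with degree depending only on $\varepsilon$.

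If $\Psi(T)>0$, then $P_i(T)<1$ for all $i$, so $T$ respects the budgets. Together with Lemma 2.1, this shows that every recorded assignment is feasible.

Let ALG be the utility returned, and fix a seed $H$. The expectation of $\Psi$ is affine in each $p_S$, so step 1.3 never decreases it. Lemmas 2.3, 3.2 and 3.3 give
$$\Psi(T)\ge(1-2\varepsilon)\,\mathbb Ef(R(x/\theta))\ge\frac{(1-2\varepsilon)(1-\varepsilon)^2\,\mathrm{LP}_H}{m_c+\theta}.$$
Since $f(T)\ge\Psi(T)$, we get $\mathrm{ALG}\ge(1-5\varepsilon)\mathrm{LP}_H/(m_c+\theta)$. We also have $\mathrm{ALG}\ge\mathrm{OPT}_H$. For the seed of Lemma 3.1, these bounds yield
$$\mathrm{OPT}\le\Big(\frac{m_c+1+\varepsilon m}{1-5\varepsilon}+\varepsilon m\Big)\mathrm{ALG}\le\big((1+10\varepsilon)(m_c+1)+3\varepsilon m\big)\mathrm{ALG}.$$
Rescaling $\varepsilon$ completes the proof. ∎

## 4 Tightness of Theorem 1.1

In this section we prove Theorem 1.2. Write $d=m_c$.

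Each user will have to choose between *wide* and *narrow* streams. Wide streams give utility $d$ if they carry consistent labels, and at most $1$ if no two of them do. This consistency test follows the idea of Feige's multi-prover system [7]. Narrow streams give utility about $1$ on average. With consistent labels, that utility is concentrated on a few users, and the others remain free to take wide streams. Without consistent labels it is spread almost evenly, so the two kinds of utility cannot be added.

**Preliminaries.** A Label Cover instance consists of a biregular bipartite graph $(V,Z,E)$, alphabets $\Sigma$ and $[L]=\{1,\dots,L\}$, and a map $\pi_e:\Sigma\to[L]$ for each edge. Labelings $a:V\to\Sigma$ and $\ell:Z\to[L]$ *satisfy* the edge $e=(v,z)$ if $\pi_e(a(v))=\ell(z)$. The *value* of the instance is the largest fraction of edges satisfied by a pair of labelings.

For every $\delta>0$ there are constant alphabet sizes for which it is NP-hard to distinguish value $1$ from value at most $\delta$. This follows from the PCP theorem [1] and parallel repetition [18], applied to the regular formulas of [7]. We use the usual list version of the soundness guarantee.

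**Lemma 4.1.** *Suppose the value is at most $\delta$, and each $v\in V$ has a list $\Lambda_v\subseteq\Sigma$ of size at most $\tau$. Choose a uniform $z\in Z$ and independent uniform edges $e=(v,z)$ and $e'=(v',z)$ at $z$. The expected number of pairs $(a,a')\in\Lambda_v\times\Lambda_{v'}$ with $\pi_e(a)=\pi_{e'}(a')$ is at most $\tau^2\delta$.*

*Proof.* Label each $v$ by a uniform member of its list. Independently, for each $z$ choose a uniform edge $e'=(v',z)$ and a uniform $a'\in\Lambda_{v'}$, and label $z$ by $\pi_{e'}(a')$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least the expectation in the lemma divided by $\tau^2$. ∎

### 4.1 The Reduction

Let $1/\varepsilon\ge2$ be an integer. For $s=1,\dots,1/\varepsilon$, define the constants
$$\tau_1=d^3/\varepsilon^2,\qquad M_s=\tau_s^2/\varepsilon^3,\qquad\tau_{s+1}=M_s^3/\varepsilon^2 .$$
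We start from Label Cover with $\delta=\varepsilon^3/(d^3\tau_{1/\varepsilon}^2)$. In particular, $M_s\delta\le1$ for all $s$. We use several scales $s$ because a single budget cannot stop the server from buying many labels at a few vertices.

**Streams.** There is a stream $(v,a,r)$ for every $v\in V$, $a\in\Sigma$ and *type* $r\in\{0,\dots,d\}$. Streams of type $0$ are narrow and cost $1$. The others are wide and cost $\varepsilon/d$. The single budget is $(1+\varepsilon)|V|$.

**Users.** There is a user for each outcome of the following experiment.

1. Choose $s\in\{1,\dots,1/\varepsilon\}$ uniformly, and put $M=M_s$.
2. Choose a uniform $z_0\in Z$ and $d$ independent uniform edges at $z_0$. Denote their endpoints in $V$ by $v_r$ and their maps by $\pi_r$, for $1\le r\le d$.
3. Independently for $i=1,\dots,M$, choose a uniform $z_i\in Z$ and $M$ independent uniform edges at $z_i$. Denote their endpoints by $v_{ij}$ and their maps by $\pi_{ij}$.
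4. Independently for $i=1,\dots,M$, choose $X_i\subseteq[L]$ by including each element independently with probability $\varepsilon/M$.

By regularity, each $v_r$ and each $v_{ij}$ is uniform in $V$. The user has $d$ capacities, all equal to $K=M^2d^{L+1}$. Its utilities and loads are as follows.

- For $1\le r\le d$ and $a\in\Sigma$, the wide stream $(v_r,a,r)$ has utility $1$. Call $\ell=\pi_r(a)$ its *color*. Its load is $K-(d-1)d^\ell$ in measure $r$, and $d^\ell$ in every other measure. All other wide streams have zero utility and zero load.
- The *multiplicity* $\nu\le M^2$ of a narrow stream $(v,a,0)$ is the number of pairs $(i,j)$ with $v_{ij}=v$ and $\pi_{ij}(a)\in X_i$. The stream has utility $\nu/(\varepsilon M)$, and load $\nu d^{L+1}$ in every measure.

In the MMD instance, all utilities of a user are multiplied by the probability of its outcome. The objective is then the expected utility of a random user, and we analyze it in that form.

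Since $d$, $L$, $\varepsilon$ and the $M_s$ are constants, the instance has polynomial size. The probabilities have a polynomially bounded common denominator, so all numbers can be scaled to polynomially bounded integers.

**Lemma 4.2.** *For a fixed user, the streams of positive utility have the following properties.*

1. *A wide stream and a narrow stream do not fit together.*
2. *A set of wide streams fits if and only if its members have distinct types and a common color.*
3. *A set of narrow streams fits if and only if its total multiplicity is at most $M^2$. Its utility is then at most $M/\varepsilon$.*

*Proof.* A wide stream of type $r$ and color $\ell$ leaves room $(d-1)d^\ell<d^{L+1}\le K/2$ in measure $r$. This excludes every narrow stream and every other wide stream of type $r$. It also excludes a stream of another type with color $\ell'>\ell$, whose load in measure $r$ is at least $d^{\ell+1}$. Streams of distinct types and a common color have total load at most $K$ in each measure. This proves the first two properties, and the third is immediate. ∎

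### 4.2 Analysis

**Lemma 4.3.** *If the Label Cover instance has value $1$, then $\mathrm{OPT}\ge1+(1-\varepsilon)d$.*

*Proof.* Let $a$ and $\ell$ satisfy all edges. Transmit $(v,a(v),r)$ for all $v$ and $r$, which uses exactly the budget.

For a random user, let $Q$ be the number of indices $i\in[M]$ with $\ell(z_i)\in X_i$. Then $\mathbb EQ=\varepsilon$. The transmitted narrow streams have total multiplicity $MQ\le M^2$, so they fit and have utility $Q/\varepsilon$. Assign them if $Q>0$. If $Q=0$, assign the $d$ streams $(v_r,a(v_r),r)$, which all have color $\ell(z_0)$. The expected utility is
$$\mathbb EQ/\varepsilon+d\Pr[Q=0]\ge1+(1-\varepsilon)d.\qquad∎$$

**Lemma 4.4.** *If the Label Cover instance has value at most $\delta$, then $\mathrm{OPT}\le1+10\varepsilon$.*

*Proof.* Fix a set $T$ of streams within the budget. Define
$$\Lambda^0_v=\{a:(v,a,0)\in T\},\qquad\Lambda^1_v=\{a:(v,a,r)\in T\text{ for some }r\ge1\}.$$
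For uniform $v\in V$, the budget gives $\mathbb E|\Lambda^0_v|\le1+\varepsilon\le2$ and $\mathbb E|\Lambda^1_v|\le2d/\varepsilon$.

Let $Y_0$ and $Y_1$ be the largest utilities that a random user can obtain from the narrow and the wide streams of $T$, respectively. By Lemma 4.2, the user's utility is at most
$$\max\{Y_0,Y_1\}\le1+(Y_0-1)^++(Y_1-1)^+.\tag{5}$$

*Wide streams.* We have $Y_1\le d$. If $Y_1>1$, then there are $r\ne r'$, $a\in\Lambda^1_{v_r}$ and $a'\in\Lambda^1_{v_{r'}}$ with $\pi_r(a)=\pi_{r'}(a')$.

By Markov's inequality, some $\Lambda^1_{v_r}$ has more than $\tau_1$ elements with probability at most $2d^2/(\varepsilon\tau_1)=2\varepsilon/d$. Replace all lists with more than $\tau_1$ elements by empty lists. By Lemma 4.1, the remaining lists contain a pair as above with probability at most $d^2\tau_1^2\delta\le\varepsilon/d$. Hence
$$\mathbb E(Y_1-1)^+\le3\varepsilon.\tag{6}$$

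*Narrow streams.* Condition on $s$. Call $v$ *low* if $|\Lambda^0_v|\le\tau_s$, *high* if $|\Lambda^0_v|>\tau_{s+1}$, and *middle* otherwise. Let $Y_{\rm low}$ and $Y_{\rm mid}$ be the total utilities, ignoring capacities, of the narrow streams of $T$ at low and at middle vertices. By Lemma 4.2,
$$(Y_0-1)^+\le(Y_{\rm low}-1)^++Y_{\rm mid}+\frac M\varepsilon\,\mathbf 1[\text{some }v_{ij}\text{ is high}].\tag{7}$$

The last term has expectation at most $(M/\varepsilon)\cdot M^2\cdot2/\tau_{s+1}=2\varepsilon$.

By linearity, the conditional expectation of $Y_{\rm mid}$ is $\mathbb E_v\big[|\Lambda^0_v|\cdot\mathbf 1[v\text{ is middle}]\big]$. Each vertex is middle for at most one $s$. After averaging over $s$, this term therefore contributes at most $2\varepsilon$.

The same calculation gives $\mathbb EY_{\rm low}\le1+\varepsilon$ for each $s$. To bound the variance, write $Y_{\rm low}=\frac1{\varepsilon M}\sum_{i=1}^MQ_i$, where $Q_i$ counts the pairs $(j,a)$ such that $v_{ij}$ is low, $a\in\Lambda^0_{v_{ij}}$, and $\pi_{ij}(a)\in X_i$. Given $s$, the variables $Q_i$ are independent.

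Fix $i$. Once the edges are chosen, there are at most $M\tau_s$ candidates $(j,a)$. Two candidates are both counted with probability $\varepsilon/M$ if their projections are equal, and with probability $(\varepsilon/M)^2$ otherwise. At most $M\tau_s^2$ ordered pairs of candidates share the index $j$. By Lemma 4.1, the expected number of ordered pairs with different indices and equal projections is at most $M^2\tau_s^2\delta$. Thus
$$\mathbb EQ_i^2\le\Big(\frac\varepsilon M\Big)^2M^2\tau_s^2+\frac\varepsilon M\big(M\tau_s^2+M^2\tau_s^2\delta\big)\le3\varepsilon\tau_s^2 .$$
It follows that $\operatorname{Var}Y_{\rm low}\le3\tau_s^2/(\varepsilon M)=3\varepsilon^2$, and so
$$\mathbb E(Y_{\rm low}-1)^+\le\varepsilon+\sqrt3\,\varepsilon\le3\varepsilon .$$

Adding the three bounds in (7) gives $\mathbb E(Y_0-1)^+\le7\varepsilon$. The lemma follows from (5) and (6). ∎

*Proof of Theorem 1.2.* By Lemmas 4.3 and 4.4, it is NP-hard to achieve a ratio smaller than $\frac{1+(1-\varepsilon)d}{1+10\varepsilon}$. This quantity tends to $d+1$ as $\varepsilon\to0$. ∎

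The instances in this reduction have skew greater than $1$, so the theorem does not determine the threshold for the special case of unit skew.

## 5 Allocating Streams in Linear Time

In this section we prove Theorem 1.3. The algorithm first collects streams with positive residual gain, and then retains the most recent ones. This two-phase pattern comes from local-ratio algorithms for scheduling [4] and streaming matching [16]. We apply it at the server and at the users simultaneously.

Let $c(S)=\max_ic_i(S)$, and let $k^u$ be as in Section 2. Both are extended additively to sets.

Consider a list of items that have values, and sizes in $[0,1]$. Its *tail* is the shortest suffix of total size greater than $1$, or the whole list if there is no such suffix. To *trim* the list, return the more valuable of two sets: the first item of the tail, and the rest of the tail. The result has size at most $1$ and at least half the value of the tail. Trimming an empty list returns the empty set.

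**Algorithm 2 - Scan**

1. Set $\Phi\leftarrow0$ and $\phi_u\leftarrow0$ for all $u$. Let $\mathcal L$ be an empty list.
2. For each stream $S$, in any order:
   1. Set $g_u(S)=(w_u(S)-k^u(S)\phi_u)^+$ for all $u$, and $g(S)=\sum_ug_u(S)$.
   2. If $g(S)>c(S)\Phi$, append $S$ to $\mathcal L$, add $g(S)$ to $\Phi$, and add $g_u(S)$ to each $\phi_u$.
3. Obtain $T$ by trimming $\mathcal L$ with sizes $c$ and values $g$.
4. For each $u$, let $\mathcal L_u$ list the streams of $T$ with $g_u(S)>0$, in their order in $\mathcal L$. Obtain $A(u)$ by trimming $\mathcal L_u$ with sizes $k^u$ and values $w_u$.
5. Return $A$.

**Complexity Analysis.** The algorithm performs a constant number of operations per cost, load and utility in the input, for a total of $O(n)$.

**Performance Analysis.** The output is feasible because $c(T)\le1$ and $k^u(A(u))\le1$ for every $u$. From now on, $\Phi$ and $\phi_u$ denote final values, so $\Phi=\sum_u\phi_u=g(\mathcal L)$.

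**Lemma 5.1.** $\mathrm{OPT}\le(m+m_c+1)\Phi$.

*Proof.* Let $A^*$ be optimal. Then $k^u(A^*(u))\le m_c$ for every $u$, and $c(\mathcal S(A^*))\le m$. The variables only increase during the scan, so $w_u(S)\le g_u(S)+k^u(S)\phi_u$ for all $u$ and $S$. Hence
$$\mathrm{OPT}\le g(\mathcal S(A^*))+m_c\Phi.$$
Streams in $\mathcal L$ contribute at most $\Phi$ to the first term. Every other stream has $g(S)\le c(S)\Phi$, so these streams contribute at most $m\Phi$. ∎

**Lemma 5.2.** $w(A)\ge\Phi/8$.

*Proof.* Let $\Phi_0$ be the total $g$-value of the streams that precede the tail of $\mathcal L$. Every stream of the tail has $g(S)\ge c(S)\Phi_0$. If $\Phi_0>0$, the tail has size greater than $1$, and so its value is at least $\Phi_0$. In either case the tail has value at least $\Phi/2$, which gives $g(T)\ge\Phi/4$.

Now fix $u$, and let $\phi^0$ be the total $g_u$-value of the streams that precede the tail of $\mathcal L_u$. Every stream $S$ of this tail has $g_u(S)>0$, and therefore
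$$w_u(S)\ge g_u(S)+k^u(S)\phi^0 .$$
If $\phi^0>0$, the tail has size greater than $1$. Summing over the tail thus shows that its utility is at least $g_u(\mathcal L_u)=g_u(T)$. Hence $w_u(A(u))\ge g_u(T)/2$, and summing over the users gives $w(A)\ge g(T)/2\ge\Phi/8$. ∎

Theorem 1.3 follows from Lemmas 5.1 and 5.2.
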